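# A Short Proof of the Reduction Theorem for Cardinality-constrained Distributionally Robust Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the semidefinite optimization (SDO) problem that generates cutting planes in cardinality-constrained distributionally robust portfolio optimization. Kobayashi, Takano, and Nakata showed that it can be solved on the selected assets alone, and that the solution extends to all assets by explicit formulas. We give a simpler proof of their full theorem. Once the variables are centered at the sample mean, one operation extends every semidefinite constraint: a congruence followed by the addition of a positive semidefinite matrix. The proof needs no case distinction, duality, or matrix completion theorem. It also preserves the given matrix variables and adapts to singular covariance matrices.

*Keywords:* Portfolio optimization, Distributionally robust optimization, Semidefinite optimization, Matrix completion

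## 1. Introduction

Portfolio models in the tradition of Markowitz (1952) rely on estimated means and covariances of asset returns. Distributionally robust optimization guards against errors in these estimates by evaluating a portfolio under the worst distribution in an ambiguity set. Delage and Ye (2010) built such a set from the first two sample moments and expressed the resulting model as a semidefinite optimization (SDO) problem.

Kobayashi et al. (2023) added the requirement that at most $k$ of the $N$ assets be held. Building on Bertsimas and Cory-Wright (2022), they designed a cutting-plane algorithm that obtains each cut from an SDO problem with matrices of order $N+1$. Their main theorem (Theorem 6 in the arXiv version, whose numbering we use) shows that matrices of order $k+1$ suffice.

Their proof, the only one known to us, occupies three appendices. It replaces the matrix variables by rank-one lower bounds and estimates the sum of the extended bounds (Lemma 4). It then rebuilds matrix variables from that estimate, treating zero weights separately (Lemma 5). A further block elimination verifies the constraint on the mean.

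The ingredients of our proof are known. Popescu (2007) proved a projection property for distributions with given mean and covariance, which Yu et al. (2009) reproved and extended. From this line of work we borrow the idea of extending a random vector by an affine map plus independent noise. Centering and linear embeddings are common in dimension reduction for moment-based models (see, e.g., Jiang et al., 2023). The regression matrix used below is standard in positive semidefinite matrix completion (Grone et al., 1984; Fukuda et al., 2001). Kobayashi et al. (2023, Appendix B) already apply the associated congruence to their rank-one bounds. Our observation is that applying it to the centered matrix variables themselves makes those bounds unnecessary.

This paper makes two contributions:

- We prove the reduction theorem, with its original extension formulas, from one change of variables and one matrix identity.
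- We extend every reduced feasible solution without changing any of its entries. Thus the reduced feasible region is exactly a coordinate projection of the original one.

Section 2 recalls the model and its lower-level problem. Section 3 presents the reduction, and Section 4 concludes. The two short appendices contain the complete proof.

**Notation.** Let $[N]:=\{1,\dots,N\}$. Sums over $\ell$ run through $[L]$. The space of real symmetric matrices of order $n$ is $\mathcal S^n$, and $X\succeq O$ ($X\succ O$) means that $X$ is positive semidefinite (definite). We write $\mathbf 1$ for an all-ones vector and $[v]_+$ for the entrywise positive part of $v$. For $C\in\mathcal S^n$, $v\in\mathbb R^n$, and $t\in\mathbb R$, we set

$$
\mathcal M(C,v,t):=\begin{pmatrix}C&v\\ v^\top&t\end{pmatrix}.
$$

## 2. Problem formulation

This section recalls the setting of Kobayashi et al. (2023).

### 2.1. Portfolio optimization model

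Let $\hat\mu\in\mathbb R^N$ and $\hat\Sigma\in\mathcal S^N$ be the sample mean and covariance of the random return $\tilde\xi$. Given $\kappa_1\ge0$ and $\kappa_2\ge1$, the ambiguity set $\mathcal D$ consists of the distributions $F$ with

$$
(\mathbb E_F[\tilde\xi]-\hat\mu)^\top\hat\Sigma^{-1}(\mathbb E_F[\tilde\xi]-\hat\mu)\le\kappa_1,
\qquad
\mathbb E_F[(\tilde\xi-\hat\mu)(\tilde\xi-\hat\mu)^\top]\preceq\kappa_2\hat\Sigma .
$$

We retain the standing assumption of that paper.

**Assumption 1.** The matrix $\hat\Sigma$ is positive definite, and $\kappa_1$ is positive.

A selection of assets is a vector in $\mathcal Z_N^k:=\{z\in\{0,1\}^N\mid \mathbf 1^\top z=k\}$, where $k\in[N]$. The model chooses $z\in\mathcal Z_N^k$ and a portfolio $x\ge0$, with $\mathbf 1^\top x=1$ and $x_n=0$ whenever $z_n=0$, to minimize

$$
\frac{1}{2\gamma}x^\top x+\sup_{F\in\mathcal D}\mathbb E_F\Big[\max_{\ell\in[L]}\big\{-a^{(\ell)}\tilde\xi^\top x-b^{(\ell)}\big\}\Big]. \tag{1}
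$$

Here $\gamma>0$ and $a^{(\ell)},b^{(\ell)}\in\mathbb R$ are given.

### 2.2. Dual lower-level problem

For fixed $z$, the cutting-plane algorithm solves the following dual of the minimization over $x$:

$$
\begin{align}
f(z):=\sup\quad&-\frac\gamma2\sum_{n\in[N]}z_n\omega_n^2-\sum_\ell\eta^{(\ell)}b^{(\ell)}+\pi \tag{2a}\\
\text{subject to}\quad&\omega\ge\sum_\ell a^{(\ell)}\beta^{(\ell)}+\pi\mathbf 1, \tag{2b}\\
&\sum_\ell B^{(\ell)}=\kappa_2\hat\Sigma-\hat\mu\hat\mu^\top+\hat\mu\Big(\sum_\ell\beta^{(\ell)}\Big)^{\!\top}+\Big(\sum_\ell\beta^{(\ell)}\Big)\hat\mu^\top, \tag{2c}\\
&\sum_\ell\beta^{(\ell)}=\lambda+\hat\mu, \tag{2d}\\
&\sum_\ell\eta^{(\ell)}=1, \tag{2e}\\
&\mathcal M(B^{(\ell)},\beta^{(\ell)},\eta^{(\ell)})\succeq O\quad(\ell\in[L]), \tag{2f}\\
&\mathcal M(\hat\Sigma,\lambda,\kappa_1)\succeq O. \tag{2g}
\end{align}
$$

The variables are $B^{(\ell)}\in\mathcal S^N$, $\omega,\beta^{(\ell)},\lambda\in\mathbb R^N$, and $\eta^{(\ell)},\pi\in\mathbb R$. This is Problem (10) of Kobayashi et al. (2023). The reduction theorem concerns this problem, and we make no use of its derivation from (1).

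An optimal solution yields a cut with coefficients $-\gamma\omega_n^2/2$ for $n\in[N]$. A reduction must therefore recover all $N$ entries of $\omega$ as well as the value $f(z)$.

## 3. Reduction of the lower-level SDO problem

We now restrict Problem (2) to the selected assets and show how to extend the resulting solutions.

### 3.1. Reduced problem formulation

Fix $z\in\mathcal Z_N^k$ and relabel the assets so that the selected ones come first. In block notation, the subscript $1$ refers to the $k$ selected assets and the subscript $2$ to the others. Blocks involving the subscript $2$ are empty if $k=N$.

The reduced problem, which is Problem (17) of Kobayashi et al. (2023), reads

$$
\begin{align}
f'(z):=\sup\quad&-\frac\gamma2\omega_1^\top\omega_1-\sum_\ell\eta^{(\ell)}b^{(\ell)}+\pi \tag{3a}\\
\text{subject to}\quad&\omega_1\ge\sum_\ell a^{(\ell)}\beta_1^{(\ell)}+\pi\mathbf 1, \tag{3b}\\
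&\sum_\ell B_{11}^{(\ell)}=\kappa_2\hat\Sigma_{11}-\hat\mu_1\hat\mu_1^\top+\hat\mu_1\Big(\sum_\ell\beta_1^{(\ell)}\Big)^{\!\top}+\Big(\sum_\ell\beta_1^{(\ell)}\Big)\hat\mu_1^\top, \tag{3c}\\
&\sum_\ell\beta_1^{(\ell)}=\lambda_1+\hat\mu_1, \tag{3d}\\
&\sum_\ell\eta^{(\ell)}=1, \tag{3e}\\
&\mathcal M(B_{11}^{(\ell)},\beta_1^{(\ell)},\eta^{(\ell)})\succeq O\quad(\ell\in[L]), \tag{3f}\\
&\mathcal M(\hat\Sigma_{11},\lambda_1,\kappa_1)\succeq O, \tag{3g}
\end{align}
$$

with variables $B_{11}^{(\ell)}\in\mathcal S^k$, $\omega_1,\beta_1^{(\ell)},\lambda_1\in\mathbb R^k$, and $\eta^{(\ell)},\pi\in\mathbb R$.

### 3.2. Equivalence of the two problems

We begin by removing the sample mean from the constraints.

**Lemma 2.** *For fixed $\eta$, the substitution*

$$
C^{(\ell)}:=B^{(\ell)}-\hat\mu(\beta^{(\ell)})^\top-\beta^{(\ell)}\hat\mu^\top+\eta^{(\ell)}\hat\mu\hat\mu^\top,
\qquad
\phi^{(\ell)}:=\beta^{(\ell)}-\eta^{(\ell)}\hat\mu \tag{4}
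$$

*is invertible, and constraints (2c)–(2f) are equivalent to*

$$
\sum_\ell C^{(\ell)}=\kappa_2\hat\Sigma,\quad
\sum_\ell\phi^{(\ell)}=\lambda,\quad
\sum_\ell\eta^{(\ell)}=1,\quad
\mathcal M(C^{(\ell)},\phi^{(\ell)},\eta^{(\ell)})\succeq O\ \ (\ell\in[L]). \tag{5}
$$

*The same holds for (3c)–(3f), with data $(\hat\mu_1,\hat\Sigma_{11})$ and centered variables $(C_{11}^{(\ell)},\phi_1^{(\ell)})$.*

*Proof.* The verification is in Appendix A. ∎

The extension is built from the matrices

$$
\Psi:=\hat\Sigma_{21}\hat\Sigma_{11}^{-1},\qquad
A:=\begin{pmatrix}I\\ \Psi\end{pmatrix}\in\mathbb R^{N\times k},\qquad
R:=\hat\Sigma-A\hat\Sigma_{11}A^\top. \tag{6}
$$

**Theorem 3** (Kobayashi et al., 2023, Theorem 6). *For every $z\in\mathcal Z_N^k$, we have $f(z)=f'(z)$. Moreover, given an optimal solution $(\omega_1,B_{11},\beta_1,\eta,\lambda_1,\pi)$ of Problem (3), put*

$$
\bar\beta^{(\ell)}:=A\big(\beta_1^{(\ell)}-\eta^{(\ell)}\hat\mu_1\big)+\eta^{(\ell)}\hat\mu,\qquad
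\bar\lambda:=A\lambda_1,\qquad
\bar\omega:=\begin{pmatrix}\omega_1\\ \big[\sum_\ell a^{(\ell)}\bar\beta_2^{(\ell)}+\pi\mathbf 1\big]_+\end{pmatrix}. \tag{7}
$$

*Then $(\bar\omega,\bar B,\bar\beta,\eta,\bar\lambda,\pi)$ is optimal for Problem (2) for some $\bar B$.*

*Proof.* The argument is given in Appendix B. ∎

Written block by block, (7) is exactly Eqs. (18), (20), and (21) of Kobayashi et al. (2023).

**Remark 1.** The original proof takes Schur complements in (3f), in (3g), and in $\hat\Sigma$. The first divides by $\eta^{(\ell)}$ and discards $B_{11}^{(\ell)}$, which is why an estimate, a reconstruction, and a separate case $\eta^{(\ell)}=0$ are needed. Our proof uses only the Schur complement of the data matrix $\hat\Sigma$, and it obtains (2f) and (2g) from the same identity.

**Remark 2.** Appendix B extends every feasible solution of Problem (3), and the extension satisfies $\bar B_{11}^{(\ell)}=B_{11}^{(\ell)}$. Indeed, the upper block of $A$ is $I$ and $R_{11}=O$, so (B.2) preserves the centered variables on the selected assets. The substitution (4) commutes with restriction to those assets.

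**Remark 3.** Assumption 1 can be weakened. Besides $\kappa_2\ge0$, the proof uses only $\hat\Sigma\succeq O$ and $\Psi\hat\Sigma_{11}=\hat\Sigma_{21}$. If $\hat\Sigma\succeq O$ and $\hat\Sigma_{11}v=0$, then $w=(v^\top,0^\top)^\top$ satisfies $w^\top\hat\Sigma w=0$, so $\hat\Sigma w=0$ and $\hat\Sigma_{21}v=0$. Hence $\Psi:=\hat\Sigma_{21}\hat\Sigma_{11}^{+}$, formed with the Moore–Penrose inverse, has the required property. With this choice, Theorem 3 holds for Problems (2) and (3) whenever $\hat\Sigma\succeq O$ and $\kappa_1\ge0$.

**Remark 4.** The construction (B.2) mimics the extension of a random return $\tilde\xi_1$ to $\hat\mu+A(\tilde\xi_1-\hat\mu_1)+\tilde\varepsilon$, where $\tilde\varepsilon$ is independent noise with mean zero and covariance $\kappa_2R$. This is the link with the projection property (Popescu, 2007; Yu et al., 2009). We work with matrices because a feasible block with $\eta^{(\ell)}=0$ and $B_{11}^{(\ell)}\ne O$ is not the moment matrix of any nonnegative measure.

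## 4. Conclusion

We gave a direct proof that the dual lower-level problem of Kobayashi et al. (2023) can be solved on the selected assets alone. In centered variables, the extension multiplies vectors by $A$, transforms matrices by the corresponding congruence, and adds a multiple of the residual covariance $R$. Since the argument extends all feasible solutions, it also applies to any other objective that depends only on the reduced variables.

## Appendix A. Proof of Lemma 2

The substitution (4) is the congruence

$$
\mathcal M(C^{(\ell)},\phi^{(\ell)},\eta^{(\ell)})
=\begin{pmatrix}I&-\hat\mu\\0^\top&1\end{pmatrix}
\mathcal M(B^{(\ell)},\beta^{(\ell)},\eta^{(\ell)})
\begin{pmatrix}I&-\hat\mu\\0^\top&1\end{pmatrix}^{\!\top}
$$

by a nonsingular matrix. It is therefore invertible and preserves positive semidefiniteness in both directions. When $\sum_\ell\eta^{(\ell)}=1$, summing (4) over $\ell$ identifies (2c) and (2d) with the first two equations of (5). Constraints (3c)–(3f) are the same system in dimension $k$. ∎

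## Appendix B. Proof of Theorem 3

Since $\Psi\hat\Sigma_{11}=\hat\Sigma_{21}$, all blocks of $R$ vanish except

$$
R_{22}=\hat\Sigma_{22}-\Psi\hat\Sigma_{11}\Psi^\top
=\begin{pmatrix}-\Psi&I\end{pmatrix}\hat\Sigma\begin{pmatrix}-\Psi&I\end{pmatrix}^{\!\top}\succeq O.
$$

Thus $R\succeq O$. Whenever $\mathcal M(C,v,t)\in\mathcal S^{k+1}$ is positive semidefinite and $s\ge0$, it follows that

$$
\mathcal M(ACA^\top+sR,\ Av,\ t)
=\begin{pmatrix}A&0\\0^\top&1\end{pmatrix}\mathcal M(C,v,t)\begin{pmatrix}A&0\\0^\top&1\end{pmatrix}^{\!\top}
+s\,\mathcal M(R,0,0)\succeq O. \tag{B.1}
$$

*Extension.* Take any feasible solution of Problem (3), with centered variables $(C_{11}^{(\ell)},\phi_1^{(\ell)})$. Note that $\eta^{(\ell)}\ge0$ by (3f). Define $(\bar\beta,\bar\lambda,\bar\omega)$ by (7), and set

$$
\bar C^{(\ell)}:=AC_{11}^{(\ell)}A^\top+\kappa_2\eta^{(\ell)}R,\qquad
\bar\phi^{(\ell)}:=A\phi_1^{(\ell)}. \tag{B.2}
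$$

Lemma 2 for the reduced problem gives

$$
\sum_\ell\bar C^{(\ell)}=\kappa_2\big(A\hat\Sigma_{11}A^\top+R\big)=\kappa_2\hat\Sigma,
\qquad
\sum_\ell\bar\phi^{(\ell)}=A\lambda_1=\bar\lambda .
$$

Applying (B.1) to $\mathcal M(C_{11}^{(\ell)},\phi_1^{(\ell)},\eta^{(\ell)})$ with $s=\kappa_2\eta^{(\ell)}$, and to $\mathcal M(\hat\Sigma_{11},\lambda_1,\kappa_1)$ with $s=1$, yields

$$
\mathcal M(\bar C^{(\ell)},\bar\phi^{(\ell)},\eta^{(\ell)})\succeq O,
\qquad
\mathcal M(\hat\Sigma,\bar\lambda,\kappa_1)\succeq O.
$$

Hence (5) and (2g) hold. Inverting (4) turns $(\bar C^{(\ell)},\bar\phi^{(\ell)})$ into a matrix $\bar B^{(\ell)}$ and the vector $\bar\phi^{(\ell)}+\eta^{(\ell)}\hat\mu=\bar\beta^{(\ell)}$, and these satisfy (2c)–(2f) by Lemma 2. Constraint (2b) holds on the selected assets by (3b), because $\bar\beta_1^{(\ell)}=\beta_1^{(\ell)}$, and on the others because $[v]_+\ge v$. So $(\bar\omega,\bar B,\bar\beta,\eta,\bar\lambda,\pi)$ is feasible for Problem (2). Its objective value is unchanged, since (2a) involves only $\eta$, $\pi$, and the selected entries of $\omega$.

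*Restriction.* Conversely, delete the unselected coordinates from any feasible solution of Problem (2). Principal submatrices of positive semidefinite matrices are positive semidefinite, so the result is feasible for Problem (3), again with the same objective value.

The two problems therefore attain the same set of objective values. Hence $f(z)=f'(z)$, and the extension of an optimal solution is optimal. ∎
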